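# FINITE SWITCHING AND CHATTERING IN POLYHEDRAL OPTIMIZATION OF SECOND ORDER DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Bolza problems for second order polyhedral differential inclusions with constant matrices and analytic data, under a rank condition excluding singular arcs and state constraints of higher order. We prove that every nondegenerate solution of the Euler–Lagrange conditions has finitely many analytic arcs, provided that a field attached to the matrices contains no element of odd order. Both conditions hold for almost all leading coefficients. The arithmetic hypothesis cannot be omitted. In a planar family depending on an angle $\theta\in(0,\pi/2)$, all nondegenerate extremals have finitely many arcs if $\tan\theta$ is transcendental. If $\theta/\pi$ is a dyadic rational and the drift is small and positive, suitable data produce a unique, nondegenerate optimal trajectory whose switching times accumulate doubly exponentially.

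**Key words:** *polyhedral, differential inclusion, Euler–Lagrange, continuous linear programming, chattering*

**Mathematics Subject Classification:** *49K21, 49N60, 49J30, 90C05*

## 1 Introduction

This paper concerns the problem

$$\text{minimize}\quad \int_0^1\langle c(t),x(t)\rangle dt+\varphi_0(x(1),x'(1)) \tag{1.1}$$

$(P_C)$ subject to

$$x''(t)\in F(x(t),x'(t),t)\ \text{ a.e.},\qquad x(0)=\alpha_0,\quad x'(0)=\alpha_1, \tag{1.2}$$

where

$$F(x,v_1,t)=\{v_2: P_0x+P_1v_1-Qv_2\le d(t)\}. \tag{1.3}$$

Here $P_0,P_1,Q$ are constant $m\times n$ matrices, $m\ge n$, with rows $P_0^i,P_1^i,Q_i$. The functions $c,d$ are real analytic on $[0,1]$, $\varphi_0$ is finite and convex, and $x'$ is absolutely continuous. Polyhedral integrands reduce to (1.1) by adding coordinates, as in Section 5. Our hypotheses then refer to the enlarged system.

For constant $d$, Mahmudov [6] characterized optimality in the discrete analogue of $(P_C)$ by linear programming, and a formal limit led him to sufficient Euler–Lagrange conditions for the continuous problem. To solve these conditions one must find the successive sets of active constraints. We ask when this succession is finite, as it is in the discrete problem.

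For linear time-optimal problems in general position, finiteness is classical [8]. Singular arcs and state constraints of higher order can force infinitely many switches, or *chattering*; see Fuller [3], Robbins [10], Zelikin and Borisov [14], and Wang et al. [13]. Boarotto and Sigalotti [2] bound the order of accumulation for generic single-input systems. In continuous linear programming, piecewise analytic basic solutions underlie Perold's simplex method [7]. The closest finiteness results are those of Anderson, Nash and Perold [1] and Pullan [9] for separated programs, and of Shindin and Weiss [11, 12] for a related class with impulses. In the notation (1.3), each constraint in these classes involves only $x''$ or only $x'$. Neither drift terms nor control bounds depending on the state are allowed.

We show that once such terms are admitted, finiteness depends on arithmetic properties of the coefficients. Let $\mathcal M=\{i:Q_i\ne0\}$ and $\mathcal S=\{i:Q_i=0\}$ index the mixed and the state constraints. Define a polynomial matrix $W(\sigma)$ by its rows

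$$W_i=Q_i-\sigma P_1^i-\sigma^2P_0^i\quad(i\in\mathcal M),\qquad W_i=-P_1^i-\sigma P_0^i\quad(i\in\mathcal S).$$

A set $B$ of $n$ rows is a *basis* if $\det W_B\not\equiv0$. The *order* of a nonzero Laurent series in $\mathbb R((\sigma))$ is its lowest exponent. We use two hypotheses.

**(H1)** A basis exists, and $\det W_B(0)\neq0$ for every basis $B$.

**(H2)** After the rows of $W$ are multiplied by suitable power series of order zero, the field generated over $\mathbb Q$ by the quotients of its nonzero $n\times n$ minors contains no element of odd order.

Condition (H1) rules out the higher order behavior behind the classical examples. Both conditions hold, whatever the lower order coefficients, if the entries of $W(0)$ are algebraically independent.

Theorem 4.2 states that under (H1) and (H2) every nondegenerate extremal has finitely many analytic arcs. Nondegeneracy is meant in the sense of linear programming (Definition 2.2). It is automatic unless $c$ or $d$ solves one of finitely many nontrivial linear differential equations, so ties and tangencies of any finite order are allowed. For separated programs Pullan's theorem needs no such assumption.

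Theorem 5.1 shows that (H2) cannot be omitted. Its simplest case is

$$\text{minimize}\int_0^1(|x_1'|+|x_2'|)\,dt+\langle b,x'(1)\rangle,\qquad |x_1''+\omega x_2'|+|x_2''-\omega x_1'|\le1, \tag{1.4}$$

with zero initial data. For small $\omega>0$ and suitable $b$, the optimal trajectory chatters although (H1) holds. We know of no earlier example of this doubly exponential chattering. The roles of regular polygons and of transcendence resemble those found by Gardner and McMullen [4] in Hammer's X-ray problem.

Section 2 introduces basic solutions and derives a potential on the bases from (H2). Section 3 analyzes an extremal at small scales. Section 4 proves the finiteness theorem, and Section 5 constructs the chattering trajectories.

## 2 Euler–Lagrange Conditions and Basic Solutions

Write $s=d-P_0x-P_1x'+Qx''$ for the slack. A star denotes transposition. An *extremal* consists of a feasible $x$ and a finite nonnegative vector measure $\lambda=\lambda^a\,dt+\lambda^s$ on $(0,1)$, with singular part $\lambda^s$, such that

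(a) $(Q^*\lambda)''=P_0^*\lambda-P_1^*\lambda'+c$ in the sense of distributions;

(b) $\langle s,\lambda^a\rangle=0$ a.e., and $\langle d-P_0x-P_1x',\lambda^s\rangle=0$.

These are the Euler–Lagrange and complementarity conditions of [6, Theorem 4.1], with measures allowed. By (a), $Q^*\lambda$ has a bounded density, so $Q^*\lambda^s=0$. By continuity, a feasible $x$ satisfies

$$\langle d-P_0x-P_1x',\nu\rangle\ge0\ \text{ for all } t,\quad\text{whenever }\nu\ge0,\ Q^*\nu=0. \tag{2.1}$$

In particular, (b) implies $s_i\lambda_i=0$ for $i\in\mathcal S$.

**Lemma 2.1.** *Suppose that some feasible $C^2$ trajectory has $s>0$ on $[0,1]$. Then there is a measure $\lambda$ which forms an extremal with every optimal trajectory.*

*Proof.* We may assume that an optimal trajectory exists. Let $\mathcal J$ be the cost. The Lagrange multiplier theorem [5, §8.3] gives a measure $\lambda\ge0$ on $[0,1]$ with $\mathcal J(x)-\int\langle s,d\lambda\rangle\ge\min(P_C)$ for all $C^2$ functions satisfying the initial conditions. Interior variations give (a). Variations that are small in $W^{2,1}$ but have a prescribed second derivative at an endpoint show that $Q^*\lambda$ has no atoms there. The inequality therefore extends to $W^{2,1}$, with the integrand read as the sum of the two expressions in (b). For feasible $x$ both are nonnegative by (2.1), so they vanish for optimal $x$. □

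Fix an extremal and an instant in $[0,1)$, which we take as the origin of time. Let $\sigma$ also denote integration from $0$. An analytic function $\sum f_kt^k/k!$ then corresponds to the formal series $\sum f_k\sigma^k$. A rational function $T(\sigma)=\sum_{k\ge0} T_k\sigma^k$ acts by

$$T(\sigma)f=T_0f+\int_0^tK(t-u)f(u)\,du,\qquad K(t)=\sum_{k\ge0}T_{k+1}t^k/k!.$$

The kernel $K$ is entire, and $T(-\sigma)$ has kernel $-K(-t)$. Put

$$X_i=\int_0^ts_i,\quad Y_i=\lambda_i,\quad\varepsilon_i=1\qquad(i\in\mathcal M),$$

$$X_i=s_i,\quad Y_i=\lambda_i(0,t],\quad\varepsilon_i=-1\qquad(i\in\mathcal S),$$

and $\varepsilon=\operatorname{diag}(\varepsilon_i)$. The definition of $s$ and two integrations of (a) give

$$X=A+W(\sigma)x',\qquad W(-\sigma)^*\varepsilon Y=C, \tag{2.2}$$

with analytic $A$ and $C$.

Assume (H1) from now on. For a basis $B$, the entries $T_{ji}$ ($j\notin B$, $i\in B$) of $WW_B^{-1}$ are regular at $\sigma=0$. Denote their kernels by $K_{ji}$. The *basic solutions* are $X^B=A-WW_B^{-1}A_B$ and the solution $Y^B$ of the second equation in (2.2) that vanishes outside $B$. They are analytic, and

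$$X_j=X_j^B+\sum_{i\in B}T_{ji}(\sigma)X_i,\qquad \varepsilon_iY_i=\varepsilon_iY_i^B-\sum_{j\notin B}T_{ji}(-\sigma)\varepsilon_jY_j. \tag{2.3}$$

Reversing time replaces $W(\sigma)$ by $\varepsilon W(-\sigma)$ and preserves (H1) and (H2). The same construction therefore applies to the left of any instant.

**Definition 2.2.** The extremal is *nondegenerate* if, at every instant, on either side, and for every basis $B$, none of the functions $X_j^B$ ($j\notin B$) and $Y_i^B$ ($i\in B$) vanishes identically.

All extremals are nondegenerate under the following condition on the data.

**(H3)** On no interval does an analytic $x$ turn $n+1$ constraints into equalities, and on no interval has (a) an analytic solution with fewer than $n$ nonzero components.

If (H3) fails, eliminating $x$ or $\lambda$ shows that $d$ or $c$ satisfies a nontrivial linear differential equation with constant coefficients. This equation belongs to a finite list determined by the matrices.

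**Lemma 2.3.** *For a nondegenerate extremal, the measures $\lambda_i$, $i\in\mathcal M$, are absolutely continuous on some interval $(0,\delta)$.*

*Proof.* Let $\nu$ be an extreme ray of $\{\nu\in\mathbb R_+^{\mathcal M}:Q^*\nu=0\}$. By (b) and (2.1), it suffices to show that the continuous function $f=\langle\nu,s\rangle$ has no zeros in $(0,\delta)$. The support of $\nu$ is a minimal dependent set of rows of $W(0)$, and hence of $W$ by (H1). After scaling, $\nu_j=1$ and $\nu_i=-T_{ji}(0)$ for some $B$ and $j\notin B$, with $T_{ji}\equiv0$ outside the support.

Differentiating (2.3) gives $|f-(X_j^B)'|\le \text{const}\int_0^tf$. Here $X_j^B(0)=0$ and $X_j^B\not\equiv0$. Gronwall's inequality yields $f=(X_j^B)'(1+O(t))\ne0$. □

The opposite signs of $\sigma$ in (2.2) prevent the two systems from being dual linear programs over $\mathbb R((\sigma))$. Condition (H2) removes this obstacle without changing leading terms.

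**Lemma 2.4.** *Under (H2) there are series $V(B)$ and vectors of series $\tilde Y^B$ such that each $\tilde Y^B_i$ has the same leading term as $\varepsilon_iY_i^B$, and for all bases $B,B',B''$*

$$V(B)-V(B')=\langle X^B-X^{B'},\tilde Y^{B''}\rangle. \tag{2.4}$$

*Proof.* Let $\rho_i$ be the row multipliers in (H2), and let $\mathbb K$ be the $\sigma$-adic closure of the field named there. All nonzero elements of $\mathbb K$ have even order. By Cramer's rule, the column space of $\operatorname{diag}(\rho_i)W$ has a basis with entries in $\mathbb K$. Put

$$y_i^B=\varepsilon_iY_i^B(-\sigma)/\rho_i(\sigma).$$

By (2.2), the differences $y^B-y^{B'}$ annihilate that column space.

The $\mathbb K$-span of the finitely many $y_i^B$ has a basis $e_1,\dots,e_p$ with

$$\operatorname{ord}\sum\kappa_je_j=\min_j\operatorname{ord}(\kappa_je_j)\qquad(\kappa_j\in\mathbb K).$$

Indeed, the span of such a family is closed. A coset disjoint from it therefore contains an element of maximal order, and this element extends the family.

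Define a $\mathbb K$-linear map by $\Lambda e_j=(-1)^{\operatorname{ord}e_j}e_j$. Since scalars have even order, $\Lambda y$ has the same leading term as $(-1)^{\operatorname{ord}y}y$. Thus $\tilde Y_i^B=\rho_i\Lambda y_i^B$ has the required leading term. Linearity gives $W^*(\tilde Y^B-\tilde Y^{B'})=0$. Since $X^B-X^{B'}$ lies in the column space of $W$, we may take $V(B)=\langle X^B,\tilde Y^{B_0}\rangle$ for any fixed basis $B_0$. □

## 3 Extremals at Small Scales

Fix a nondegenerate extremal and work on $(0,\delta)$, where $Y$ is an integrable function. Write $s_i(J)=\int_Js_i$, and for an interval $J$ set

$$a_i(J)=s_i(J),\quad b_i(J)=\lambda_i(J)/|J|\qquad(i\in\mathcal M),$$

$$a_i(J)=s_i(J)/|J|,\quad b_i(J)=\lambda_i(J)\qquad(i\in\mathcal S).$$

The quantity $E(J)=\sum_ia_i(J)b_i(J)$ measures the switching in $J$. It vanishes exactly when, for each $i$, either $s_i$ or $\lambda_i$ vanishes on $J$.

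Below $r\to0$, $H=(0,32r]$, and intervals have the form $J=rI\subset H$ with $I$ fixed. The notation $f\lesssim g$ means $f\le\text{const}\cdot g$, with a constant independent of $r$. Estimates *in the mean* refer to the normalized $L^1$ norm. Throughout this section we assume that, for an integer $\gamma\ge-1$,

$$E((0,r])\lesssim r^\gamma. \tag{3.1}$$

Put $\tilde a_i(J)=a_i(J)+|J|\,a_i((0,\sup J])$, and define $\tilde b_i(J)$ likewise. Then

$$\tilde a_i(J)\tilde b_i(J')\lesssim a_i(J)b_i(J')+r^{\gamma+1}.$$

Given weights $w_i$, a basis of least total weight satisfies $w_i\le w_j$ whenever $T_{ji}\not\equiv0$. We call it *adapted* to $w$.

Enlarge $a_i(H),b_i(H)$ to positive numbers $a_i,b_i$ whose products are still $O(r^\gamma)$. In a basis adapted to $a_i/b_i$ we have $(a_ib_j)^2\le a_ib_i\,a_jb_j$ for $T_{ji}\not\equiv0$. Hence

$$a_i(H)b_j(H)\lesssim r^\gamma\quad\text{whenever }T_{ji}\not\equiv0. \tag{3.2}$$

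**Lemma 3.1.** *For a compact interval $J=rI$ there are basic solutions $X^J,Y^J$, possibly from different bases, with*

$$|X_i^J|\lesssim\tilde a_i(J),\qquad |Y_i^J|\lesssim\tilde b_i(J)\qquad\text{on }H.$$

*Let $\xi=X-X^J$, $\eta=\varepsilon(Y-Y^J)$, and*

$$\Theta(t,\tau)=\langle\xi(t),\eta(\tau)\rangle,\qquad G(t)=\int_0^t\langle\xi',\eta\rangle.$$

*Then $\Theta$ is $O(r^{\gamma+1})$ in the mean on $H^2$, and so are $\Theta(t,t)$ and $G(t)$ on $H$.*

*Proof.* On $J$, each $X_i$ differs from a constant by $O(a_i(J))$ in the mean. This constant is $X_i(\min J)=o(1)$ for $i\in\mathcal M$, and $0$ for $i\in\mathcal S$. Choose $B$ adapted to $\tilde a(J)$. By (2.3), $X_j^B$ differs on $J$ from a constant $o(1)$ by $O(\tilde a_j(J))$ in the mean. If its leading term is $pt^k$, this gives $|p|r^k\lesssim\tilde a_j(J)$, also when $k=0$. Take $X^J=X^B$. The weights $-\tilde b(J)$ give $Y^J$.

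The functions $\xi,\eta$ satisfy the homogeneous form of (2.3) in every basis. Consequently

$$\Theta(t,\tau)=\sum_{i,j}\Big[\eta_j(\tau)\int_0^tK_{ji}(t-u)\xi_i(u)du+\xi_i(t)\int_0^\tau K_{ji}(v-\tau)\eta_j(v)dv\Big],$$

$$G(t)=\sum_{i,j}\Big[\xi_i(t)\int_0^tK_{ji}(v-t)\eta_j(v)dv+\int_0^t\!\!\int_0^tK_{ji}'(v-u)\xi_i(u)\eta_j(v)\,du\,dv\Big]. \tag{3.3}$$

The second formula is checked by differentiation. On $H$, we have $\xi_i=O(a_i(H))$ and $\eta_j=O(b_j(H))$ in the mean. A basis satisfying (3.2) now gives the estimates. □

Write $V(J)$ for the value of $V$ at the basis chosen for $X^J$. Put $\mathcal E(r)=E([r,2r])$.

**Lemma 3.2.** $E([0.9r,2.2r])\lesssim\mathcal E(0.8r)+\mathcal E(1.2r)+r^{\gamma+1}$.

*Proof.* Apply Lemma 3.1 with $J=[1.2r,1.6r]$. Average

$$\langle\xi(t)-\xi(t'),\eta(\tau)-\eta(\tau')\rangle$$

over $t\in[1.6r,2.4r]$, $\tau\in[0.8r,1.2r]$ and $t',\tau'\in J$. The average is $O(r^{\gamma+1})$. Up to errors bounded by the asserted right-hand side, it is also the average of

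$$\sum_{\mathcal M}s_i[1.6r,t]\,\lambda_i(\tau)+\sum_{\mathcal S}s_i(t)\,\lambda_i(\tau,1.2r].$$

All these terms are nonnegative. This bounds $r^{-1}\sum s_i[1.6r,2.2r]\,\lambda_i[0.9r,1.2r]$. Exchanging the ranges of $t$ and $\tau$ makes all main terms nonpositive and bounds the product with the intervals exchanged. Every other contribution is contained in $\mathcal E(0.8r)$ or $\mathcal E(1.2r)$. □

The rescaled limits of the extremal are sums of separated problems. In each of them a certain rate is monotone and takes finitely many values. For constant data this mechanism appears in [11].

**Lemma 3.3.** *Let $U$ be an open interval with closure in $(0,32]$. Let $r\to0$ along a sequence, with numbers $\Gamma=\Gamma(r)$ such that*

$$r^{\gamma+1}=o(\Gamma),\qquad\Gamma\le r^\gamma,\qquad E(rU)\lesssim\Gamma.$$

*Along a subsequence, the following hold.*

*(i) There is a set $\Sigma\subset U$ of fewer than $2^m$ points such that $E(rI)=o(\Gamma)$ for every compact interval $I\subset U\setminus\Sigma$. If $\Gamma=o(r^\gamma)$, then $\Sigma$ is empty.*

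*(ii) Assume (H2) and $\Gamma=r^\gamma$. Let $I,I'\subset U$ be given compact intervals with $\max I\le\min I'$ and $E(rI)+E(rI')=o(\Gamma)$. Then*

$$V(rI)-V(rI')=\kappa\sigma^\gamma+O(\sigma^{\gamma+1}),\qquad\kappa\ge0.$$

*If $\kappa=0$, then $\Sigma$ does not meet $(\min I,\max I')$.*

*Proof.* **Step 1: normalization.** Put $\vartheta=\Gamma r^{-\gamma}$, so that $r=o(\vartheta)$. There are $u_i>0$ with

$$a_i(rU)+\vartheta a_i(H)\lesssim u_i,\qquad b_i(rU)+\vartheta b_i(H)\lesssim\Gamma/u_i,$$

because the product of the left sides is $O(\Gamma)$. Pass to a subsequence on which all ratios $u_i/u_j$ converge in $[0,\infty]$. Group the indices into *classes* of comparable $u_i$, and make $u_i$ the same throughout each class.

Consider $X_i(rt)/u_i$ and $Y_i(rt)u_i/\Gamma$. The corresponding slacks and multipliers have bounded mass on $U$, so we may assume that they converge weakly to measures $\bar s_i,\bar\lambda_i$. Let $\bar X,\bar Y$ be the associated distributions. Only their derivatives will be used.

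Fix $J=rI$ with $I\subset U$ compact. In case (ii), use the given $I$. We may assume that the rescaled $X^J,Y^J$ converge smoothly. On each class the limits have the form $pt^k$ and $qt^l$, with vectors $p,q$. Indeed, a nonzero limit $p_it^k$ forces $u_i\asymp r^k$, and similarly for $q$. Set $k=0$ if $p=0$, and $l=0$ if $q=0$.

Use (2.3) in a basis adapted to $u$, fixed along the subsequence. The integral terms vanish in the limit because $r=o(\vartheta)$. Terms joining different classes also vanish. Thus each class has a subspace $L$ with

$$(\bar X-pt^k)'\in L,\qquad\varepsilon(\bar Y-qt^l)'\in L^\perp. \tag{3.4}$$

With scalar products taken within the class, it follows that

$$\Omega(t,\tau):=\langle\bar X'(t),\varepsilon\bar Y'(\tau)\rangle=(t^k)'\langle p,\varepsilon\bar Y'(\tau)\rangle+\langle(\bar X-pt^k)'(t),\varepsilon q\rangle(\tau^l)'. \tag{3.5}$$

**Step 2: complementarity in the limit.** For $t_1<t_2$, put

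$$D_1=\sum_{\mathcal M}s_i(t_1,t_2)\lambda_i(t_1)+\sum_{\mathcal S}s_i(t_2)\lambda_i(t_1,t_2),$$

$$D_2=\sum_{\mathcal M}s_i(t_1,t_2)\lambda_i(t_2)+\sum_{\mathcal S}s_i(t_1)\lambda_i(t_1,t_2).$$

Integration by parts gives, for $\nu=1,2$ and almost all $(t_1,t_2)$,

$$\int_{t_1}^{t_2}\langle X'(t),\varepsilon(Y(t_\nu)-Y(t))\rangle dt=D_\nu-\int_{t_1}^{t_2}\langle s,d\lambda\rangle. \tag{3.6}$$

For the extremal, the last integral is zero. For each class define

$$R_1=-\iint_{t_1<\tau<t<t_2}\Omega,\qquad R_2=\iint_{t_1<t<\tau<t_2}\Omega.$$

Each term in (3.5) has a smooth factor, so $R_1,R_2$ are distributions in $(t_1,t_2)$ depending continuously on the factors.

Insert $X=X^J+\xi$ and $\varepsilon Y=\varepsilon Y^J+\eta$ in (3.6). By Lemma 3.1, the term containing both $\xi$ and $\eta$ is $o(\Gamma)$ in the mean. Hence the rescaled $D_\nu$ converges to the sum of the $R_\nu$ over the classes.

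Tested against a nonnegative function, $D_\nu$ is a sum of integrals of nonnegative continuous kernels against $s_i\otimes\lambda_i$ over one open side of the diagonal. Define $\bar D_\nu$ for each class by the same integrals against $\bar s_i\otimes\bar\lambda_i$. Lower semicontinuity gives $\sum\bar D_\nu\le\sum R_\nu$.

Conversely, mollify $\bar X$ and $\bar Y$ within one class, and shift one of them by three times the radius of the mollifier. Choose the direction so that diagonal mass moves away from the relevant side. Apply (3.6), discard its nonnegative last integral, and let the radius tend to zero. Dominated convergence gives $R_\nu\le\bar D_\nu$. Therefore, in every class,

$$R_\nu=\bar D_\nu\ge0\qquad(\nu=1,2). \tag{3.7}$$

**Step 3: monotonicity.** Average $\Omega$ smoothly over simultaneous dilations of $t$ and $\tau$ close to the identity. The result has the form $(t^k)'f(\tau)+g(t)(\tau^l)'$ with smooth $f,g$, and still satisfies $R_1,R_2\ge0$. Shrinking the triangles shows that it vanishes on the diagonal.

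If $kl=0$, it follows that $\Omega=0$, and we put $\Phi=0$. Otherwise

$$\Omega=(\Phi(\tau)-\Phi(t))(t^k)'(\tau^l)',\qquad\langle p,\varepsilon\bar Y'\rangle=\Phi\cdot(t^l)'. \tag{3.8}$$

For the averages, $R_2\ge0$ on small triangles gives $\Phi'\ge0$. In the limit, $\Phi$ is thus a nondecreasing function.

In particular, $\Omega=\sum_{\mathcal M}\bar s_i\otimes\bar\lambda_i'-\sum_{\mathcal S}\bar s_i'\otimes\bar\lambda_i$ is locally bounded. Test it against $h\chi((t-t_*)/h,(\tau-t_*)/h)$, with $\nabla\chi(0)$ arbitrary, and let $h\to0$. This shows that $\bar s_i$ and $\bar\lambda_i$ have no common atom. Integrating (3.7) now gives, for a compact interval $I''$ with $h$-neighborhood $I''_h\subset U$,

$$\sum_i\bar s_i(I'')\bar\lambda_i(I'')\le\text{const}\cdot h^{-1}|I''_h|^4\operatorname{osc}_{I''_h}\Phi. \tag{3.9}$$

**Step 4: finitely many values.** Let $kl\neq0$, and let $t_*$ be a continuity point of $\Phi$. Average $\bar X'$ and $\bar Y'$ smoothly at scale $h$ around $t_*$, and divide by the corresponding averages of $(t^k)'$ and $(t^l)'$. We obtain vectors

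$$p^h\in p+L,\qquad\varepsilon q^h\in\varepsilon q+L^\perp.$$

With $I''=[t_*-h,t_*+h]$, we have $|p_i^hq_i^h|\le\text{const}\cdot h^{-3}\bar s_i(I'')\bar\lambda_i(I'')$. By (3.9), this tends to zero.

Among the coordinate sets that parametrize $L$, choose one adapted to $|p^h|$. Let $\hat p^h$ be the point of $p+L$ vanishing on it. Then $|\hat p_i^h|\le\text{const}\,|p_i^h|$, so

$$\langle p-\hat p^h,\varepsilon q\rangle=\langle p-\hat p^h,\varepsilon q^h\rangle\longrightarrow\Phi(t_*).$$

For a class of size $m'$ there are at most $2^{m'}$ possible points $\hat p^h$. Hence $\Phi$ is a step function with fewer than $2^{m'}$ jumps.

Let $\Sigma$ collect the jumps of all classes. Then (3.9) gives the first assertion of (i). A class with $kl\ne0$ has $\Gamma\asymp r^{k+l}$. This is impossible when $r^{\gamma+1}=o(\Gamma)$ and $\Gamma=o(r^\gamma)$, which proves the second assertion.

**Step 5: the potential.** In case (ii), let $p'$ be the limit coefficient vector of $X^{rI'}$. By Lemma 3.1, $p_i\ne0$ implies $a_i(rI)\gtrsim u_i$. Since $E(rI)=o(\Gamma)$, the measure $\bar\lambda_i$ then vanishes in the interior of $I$. The same holds for $p'$ and $I'$.

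In a class with $kl\ne0$, (3.4) gives $p-p'\in L$. By (3.8), $\Phi=0$ in the interior of $I$. In the interior of $I'$,

$$\Phi\cdot(t^l)'=\langle p-p',\varepsilon\bar Y'\rangle=\langle p-p',\varepsilon q\rangle(t^l)'.$$

Thus $\langle p-p',\varepsilon q\rangle\ge0$, with equality only if $\Phi=0$ on $(\min I,\max I')$.

In the other classes $\bar s_i\otimes\bar\lambda_i=0$ by (3.9), so Lemma 3.1 gives $p_iq_i=p_i'q_i=0$.

Finally, apply (2.4) with the basis of $Y^J$ as $B''$. Each product there has order at least $\gamma$. The coefficient of $\sigma^\gamma$ is the sum of $k!\,l!\,\langle p-p',\varepsilon q\rangle$ over the classes with $kl\ne0$. This proves (ii). □

## 4 Finite Switching for Polyhedral Differential Inclusions

**Lemma 4.1.** *Under (H1) and (H2), a nondegenerate extremal satisfies (3.1) for every integer $\gamma\ge-1$.*

*Proof.* The case $\gamma=-1$ is clear. Assume (3.1) for some $\gamma$.

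**Step 1: $\mathcal E(r)=o(r^\gamma)$.** Divide $[2^{-\nu},2^{1-\nu}]$ into $2^{m+1}$ equal closed intervals, and let $J_\nu$ be one with least $E$. By Lemma 3.3(i), every subsequence has a further subsequence on which $E(J_\nu)=o(2^{-\nu\gamma})$. This therefore holds for the whole sequence. In the same way, part (ii) gives

$$V(J_{\nu+1})-V(J_\nu)=\kappa_\nu\sigma^\gamma+O(\sigma^{\gamma+1}),\qquad\kappa_\nu\ge0,$$

for all large $\nu$. Since $V$ takes finitely many values, eventually $\kappa_\nu=0$. Applying Lemma 3.3 to $J_{\nu+2}$ and $J_{\nu-3}$ gives $E([2^{-\nu},2^{2-\nu}])=o(2^{-\nu\gamma})$, as required.

**Step 2: $\mathcal E(r)\lesssim r^{\gamma+1}$.** Suppose that $w(r)=\mathcal E(r)/r^{\gamma+1}$ is unbounded. Start where $w$ is large, and replace $r$ by $0.8r$ or $1.2r$ whenever this at least doubles $w$. Each replacement multiplies the bounded quantity $rw(r)$ by at least $1.6$, so the process stops.

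We obtain a sequence with $r\to0$, $w(r)\to\infty$ and $\mathcal E(0.8r)+\mathcal E(1.2r)\lesssim\mathcal E(r)$. By Lemma 3.2 and Step 1, Lemma 3.3 applies with $U=(0.9,2.2)$ and $\Gamma=\mathcal E(r)=o(r^\gamma)$. It yields $\mathcal E(r)=o(\Gamma)$, a contradiction.

**Step 3: passage to $(0,r]$.** We use an elementary observation. Suppose that on each $[r,2r]$ a function is within $O(r^e)$, in the mean, of a polynomial of degree less than $e$ whose coefficients tend to zero with $r$. Then the function itself is $O(r^e)$ in the mean. Indeed, the coefficients of $t^k$ for $r$ and $2r/3$ differ by $O(r^{e-k})$, and these differences can be summed.

Let $J=[r,2r]$. Step 2 gives $\tilde a_i(J)\tilde b_i(J)\lesssim r^{\gamma+1}$. Put $\mu_i=X_i(r)$ for $i\in\mathcal M$, and $\mu_i=Y_i(r)$ for $i\in\mathcal S$. Then $\mu_i\to0$. In the mean on $J^2$,

$$\Theta(t,\tau)=\sum_{\mathcal M}\mu_i(Y_i-Y_i^J)(\tau)-\sum_{\mathcal S}\mu_i(X_i-X_i^J)(t)+O(r^{\gamma+1}).$$

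By Lemma 3.1, both sums are within $O(r^{\gamma+1})$ of the mean of the second sum. That mean tends to zero, because $X$ is bounded. Hence, in the mean on $J$,

$$\langle X,Y\rangle=\text{const}+\sum_{\mathcal M}\mu_iY_i^J+\sum_{\mathcal S}\mu_iX_i^J+O(r^{\gamma+1}),$$

with a constant tending to zero. Truncating the Taylor series and using the observation, we get $\langle X,Y\rangle=O(r^{\gamma+1})$ in the mean. Consequently

$$\sum_{\mathcal M}\mu_i\tilde b_i(J)+\sum_{\mathcal S}\mu_i\tilde a_i(J)\lesssim r^{\gamma+1}. \tag{4.1}$$

Next integrate $\Theta(t,\tau)-\Theta(t',\tau)$ over $\tau\in(0,r]$ and average over $t'\in J$. Lemma 3.1 and (4.1) show that $\sum_{\mathcal M}\lambda_i(0,r]\,\xi_i$ is constant on $J$ up to $O(r^{\gamma+2})$ in the mean. Symmetrically, so is $\sum_{\mathcal S}s_i(0,r]\,\eta_i$.

Put $S(t)=\sum_is_i(0,t]\,\lambda_i(0,t]$. Splitting both masses at $r$ and using (4.1) again gives, in the mean on $J$,

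$$S=\text{const}+\sum_{\mathcal M}\lambda_i(0,r]X_i^J+\sum_{\mathcal S}s_i(0,r]Y_i^J+O(r^{\gamma+2}).$$

The constant tends to zero because $S$ does. The observation and the monotonicity of $S$ give $S(r)\lesssim r^{\gamma+2}$. This is (3.1) for $\gamma+1$. □

**Theorem 4.2.** *Assume (H1) and (H2), and let $c,d$ be analytic on $[0,1]$. For every nondegenerate extremal $(x,\lambda)$ there is a finite partition of $[0,1]$ with the following property. On each open piece, for some basis $B$,*

$$s_i=0\quad(i\in B),\qquad\lambda_j=0\quad(j\notin B),$$

*and $x$ and the density of $\lambda$ extend analytically to the closed piece. The singular part of $\lambda$ is carried by the partition points.*

*Proof.* By compactness and time reversal, it suffices to work to the right of the origin. Let $e\ge1$ bound the orders of all nonzero components of the basic solutions.

Take $\gamma>2e+2$ and a basis $B$ satisfying (3.2). Nondegeneracy and (2.3) give, for $j\notin B$,

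$$r^e\lesssim a_j(H)+\sum_{T_{ji}\not\equiv0}a_i(H).$$

Multiplying by $b_j(H)$, we find $b_j(H)\lesssim r^{\gamma-e}$. Similarly $a_i(H)\lesssim r^{\gamma-e}$ for $i\in B$. The displayed inequality then gives $a_j(H)\gtrsim r^e$ for $j\notin B$.

Since $a_i(H)$ is continuous in $r$, this gap shows that $B$ is the same for all small $r$, and is independent of $\gamma$. Thus

$$M(t)=\sum_{i\in B}s_i(0,t]+\sum_{j\notin B}\lambda_j(0,t]$$

vanishes to infinite order at $0$. By (2.3), so do $\xi=X-X^B$ and $\eta=\varepsilon(Y-Y^B)$, in the mean.

It follows that the nonzero components of $X^B,Y^B$ have positive leading coefficients. Also $X_i^B(0)=0$ for $i\in\mathcal M$, and $Y_i^B(0)=0$ for $i\in\mathcal S$. The corresponding slack $\hat s$ and multiplier $\hat\lambda$ therefore satisfy $\hat s_j\gtrsim t^e$ for $j\notin B$, and $\hat\lambda_i\gtrsim t^e$ for $i\in B$. Put

$$q(t)=\int_{(0,t]}\langle\hat s,d\lambda\rangle+\int_0^t\langle s,\hat\lambda\rangle.$$

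Integration by parts and complementarity give $q=\sum_{\mathcal S}\xi_i\eta_i-G$, with $G=\int_0^t\langle\xi',\eta\rangle$. By (2.3) and (3.3),

$$\sqrt{q(t)}\lesssim f(t)+\int_0^tf\quad\text{a.e.},\qquad f=\sum_{i\in B}X_i+\sum_{j\notin B}Y_j.$$

Moreover $q(t)\lesssim M(t)\lesssim t^{4e}$. Hence

$$R(t):=\int_0^t\sqrt q\ \lesssim M(t)\lesssim\int_{(0,t]}\tau^{-e}\,dq(\tau)\lesssim\int_{(0,t]}q^{-1/4}dq\lesssim q(t)^{3/4}.$$

Thus $R'\gtrsim R^{2/3}$ a.e. If $R$ were positive for all $t>0$, we would have $R(t)\gtrsim t^3$, contradicting the infinite order of $M$. So $q=0$, and hence $M=0$, near $0$. There $X=X^B$, $Y=Y^B$ and $x'=-W_B^{-1}A_B$. □

**Corollary 4.3.** *Suppose that $(P_C)$ has a solution, a strictly feasible $C^2$ trajectory, and data satisfying (H3). Its solution is unique and consists of finitely many analytic arcs in each of the following cases.*

*(i) The entries of $Q_i$ ($i\in\mathcal M$) and $P_1^i$ ($i\in\mathcal S$) are algebraically independent over $\mathbb Q$. This holds for almost all choices of these entries.*

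*(ii) Condition (H1) holds and the system is reversible, that is, $P_1^i=0$ for $i\in\mathcal M$ and $P_0^i=0$ for $i\in\mathcal S$.*

*(iii) Condition (H1) holds and $n=1$.*

*Proof.* In case (i), every nonzero integer polynomial in the entries of $W$ is nonzero at $\sigma=0$. This gives (H1) and (H2). In case (ii), $W$ is even. In case (iii), every nonzero row can be scaled to $1$. Now apply Lemma 2.1 and Theorem 4.2.

All optimal trajectories share $\lambda$. On each piece its components in $B$ are nonzero analytic functions, so every optimal trajectory has $s_B=0$ there. Since $W_B(\sigma)$ is invertible, the trajectory is determined piece by piece. □

## 5 Chattering under the Rank Condition

Identify $\mathbb R^2$ with $\mathbb C$. In this section $i=\sqrt{-1}$. Fix $0<\theta<\pi/2$, put $z=x'$ and $u=x''-i\omega x'$, and consider the four forms

$$\ell_1=\langle e^{i\theta},u\rangle,\quad\ell_2=\langle ie^{i\theta},u\rangle,\quad\ell_3=\langle1,z\rangle,\quad\ell_4=\langle i,z\rangle.$$

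We study the problem

$$\text{minimize}\quad\int_0^1\sum_{j=1}^4g_j(\ell_j,t)\,dt+\varphi_0(x'(1))$$

$(P_\theta)$ subject to

$$|\ell_1|\le b_0,\qquad|\ell_2|\le b_0,\qquad x(0)=x'(0)=0.$$

The integrands are finite sums with analytic coefficients,

$$g_j(\ell,t)=c_j(t)\ell+\sum_kc_{jk}(t)\max\{\ell-b_{jk}(t),0\},\qquad c_{jk}\ge0.$$

To write this as $(P_C)$, introduce a coordinate $w$ for each maximum. For $j=1,2$, replace the maximum by $w''$ and impose $w''\ge0$ and $w''\ge\ell_j-b_{jk}$. For $j=3,4$, do the same with $w'$, taking $w'(0)$ equal to the initial value of the maximum. All other initial values are zero. Integration by parts gives a cost of the form (1.1).

**Theorem 5.1.** *Every problem $(P_\theta)$ satisfies (H1).*

*(i) If $\tan\theta$ is transcendental, or if $\omega=0$, every nondegenerate extremal has finitely many analytic arcs.*

*(ii) Let $\theta=a\pi/N$, where $a$ is odd and $N\ge4$ is a power of $2$. For every sufficiently small $\omega>0$, some problem $(P_\theta)$ has a unique optimal trajectory, which belongs to a nondegenerate extremal with bounded multipliers and has infinitely many jumps of $x''$. Consecutive switching times of the extremal satisfy*

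$$t_{\nu-1}\sim\frac{\omega\,t_\nu^2}{2\sin(2\pi/N)}\qquad(\nu\to-\infty).$$

*Proof.* Put $C=\cos\theta-\omega\sigma\sin\theta$ and $S=\sin\theta+\omega\sigma\cos\theta$. The four forms contribute the rows $(C,S)$, $(-S,C)$, $(1,0)$, $(0,1)$. Expanding along the auxiliary columns shows that every nonzero maximal minor of $W$ is, up to sign, one of $1,C,S,C^2+S^2$. This gives (H1).

Divide the mixed rows by $C$ and multiply their auxiliary columns by $C$. The column scaling does not affect quotients of minors. All entries now lie in $\mathbb Q(S/C)$, and $(S/C)(0)=\tan\theta$. In case (i), every nonzero element of this field has order zero, so Theorem 4.2 applies.

For (ii), we work with drift $1$ on a short interval $[0,\omega]$. Rescaling time then gives the stated result. Put $\alpha=\pi/N$ and $\zeta=e^{i\alpha}$.

**Step 1: the switching times.** Let $\psi^j$ denote the iterates of a function $\psi$, and define

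$$I(t,\tau)=\int_0^\tau e^{i(t-\tau')}d\tau',\qquad Z_\psi(t)=I(t,t)-(1-\zeta^{-2})\sum_{j\ge0}\zeta^{-2j}I(t,\psi^{2j+1}(t)).$$

On a small disc, consider the holomorphic functions $\psi$ that are real on the real axis and satisfy $|\psi(t)|\le|t|^2/\sin2\alpha$. They form a convex set, compact for locally uniform convergence. Extend $\operatorname{Im}Z_\psi$ holomorphically from the real axis. Uniformly in $\psi$,

$$\psi+\frac{\operatorname{Im}Z_\psi}{\sin2\alpha}=\frac{t^2}{2\sin2\alpha}+O(t^3).$$

The left side thus defines a continuous self-map of this set. By the Schauder–Tychonoff theorem it has a fixed point $\psi$. Then $\psi(t)\sim t^2/(2\sin2\alpha)$, and $\varrho=Z_\psi$ is real for real $t$.

Since $Z_\psi=\sin t+i(1-\cos t)-2i\sin\alpha\,\psi\,e^{i(t-\alpha)}+O(t^4)$, eliminating $\psi$ gives

$$\varrho=\sin t+(1-\cos t)\tan(t-\alpha)+O(t^4).$$

In particular,

$$\varrho(0)=0,\quad\varrho'(0)=1,\quad\varrho''(0)=-\tan\alpha,\quad\varrho'''(0)=2+3\tan^2\alpha. \tag{5.1}$$

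Choose a small $t_0>0$, put $t_{\nu-1}=\psi(t_\nu)$, and let $\omega\le t_{-2}$. On $(t_{\nu-1},t_{\nu+1})$ set $u=\zeta^\nu$ for even $\nu$, and $v=\zeta^\nu$ for odd $\nu$. Solve

$$z'=iz+u,\qquad p'=ip+v,\qquad z(0)=p(0)=0. \tag{5.2}$$

Write $y=z$ when $\nu$ is even, and $y=p$ when $\nu$ is odd. Variation of constants gives

$$y(t_\nu)=\zeta^\nu Z_\psi(t_\nu)=\varrho(t_\nu)\zeta^\nu. \tag{5.3}$$

**Step 2: the switching inequalities.** Let $\phi$ be the even convex piecewise linear function with $\phi(0)=0$, breakpoints $\cos2k\alpha$ ($0<k<N/2$), and slopes $\cos(2k+1)\alpha$ ($0\le k<N/2$). Let $e=\zeta^b$ with $b\equiv\nu\pmod2$. We claim that on $(t_\nu,t_{\nu+2})$ the number $\langle e,y\rangle/\varrho$ is not a breakpoint, and

$$\phi'(\langle e,y\rangle/\varrho)=\langle e,\zeta^{\nu+1}\rangle. \tag{5.4}$$

After replacing $e$ by $-e$ if necessary, we may take $q=\nu-b\in\{-N,\dots,-2\}$. It suffices to show that $f_2<0$, and that $f_1>0$ when $q\ne-N$, where

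$$f_1=\langle e,y-\varrho\zeta^\nu\rangle,\qquad f_2=\langle e,y-\varrho\zeta^{\nu+2}\rangle.$$

By (5.3), $f_1(t_\nu)=f_2(t_{\nu+2})=0$.

On $[t_\nu,t_{\nu+1}]$ we have $y=t\zeta^\nu+O(t^2)$. Hence $f_2<0$ there, and (5.1), (5.2) give

$$f_1'=-t\,\frac{\sin(q-1)\alpha}{\cos\alpha}+O(t^2)>0\qquad(q\ne-N).$$

On $(t_{\nu+1},t_{\nu+2})$,

$$f_1'=\cos(q+2)\alpha-\cos q\alpha+O(t)>0,\qquad f_2''=-\frac{\sin(q+1)\alpha}{\cos\alpha}+O(t)>0.$$

Monotonicity of $f_1$ and convexity of $f_2$ prove the claim.

**Step 3: optimality.** Let $\phi^*$ be the convex conjugate of $\phi$. Its domain is $[-\cos\alpha,\cos\alpha]$. Take $b_0=\cos\alpha$ and, up to additive functions of $t$,

$$g_1=g_2=\varrho\,\phi^*(\ell),\qquad g_3=g_4=\varrho\,\phi(\ell/\varrho),\qquad\varphi_0=-\langle p(\omega),\cdot\rangle.$$

Their slopes and breakpoints are analytic.

The vectors $1,i$ are even powers of $\zeta$, while $e^{i\theta},ie^{i\theta}$ are odd powers. Thus (5.4) says that $v$ is a subgradient of $g_3+g_4$ at $z$. It also says that, a.e., $u$ is the unique admissible minimizer of $g_1+g_2-\langle p,\cdot\rangle$.

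For any other feasible pair $(z+\delta z,u+\delta u)$, the cost therefore increases by at least

$$\int_0^\omega\big(\langle v,\delta z\rangle+\langle p,\delta u\rangle\big)dt-\langle p(\omega),\delta z(\omega)\rangle=0,$$

and strictly unless $\delta u=0$ a.e. So the constructed trajectory is the unique optimum. Splitting the subgradients $p,v$ among the maxima and the bounds gives bounded multipliers satisfying (a) and (b).

**Step 4: nondegeneracy.** Let there be $n-2$ auxiliary coordinates. Suppose that a primal basic solution has $n+1$ zero components. Then three different forms $\ell_j$ stay at breakpoints or bounds. Thus three of the four components of $z$ and $u$ are prescribed. Those of $z$ are constant multiples of $\varrho$, and those of $u$ are nonzero constants.

Suppose instead that a dual basic solution has fewer than $n$ nonzero components. It satisfies the same integrated equation (2.2) as the extremal. Hence $p'=ip+v$, and the two multipliers of each auxiliary coordinate sum to $c_{jk}\not\equiv0$. For at least three forms, the total multiplier is therefore $c_j$ plus a subsum of the $c_{jk}$. For a component of $p$, this is a constant multiple of $\varrho$. For a component of $v$, it is a constant

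$$\sin\alpha\sum_{0<k<N/2}\pm\sin2k\alpha.$$

This constant is nonzero. Indeed, $\sin2k\alpha$, $1\le k\le N/4$, are linearly independent over $\mathbb Q$ when $N$ is a power of $2$, and the value for $k=N/4$ occurs only once in the sum.

In either case we obtain an analytic solution of $y'=iy+w$ and a unit vector $e$ of one of the following two kinds.

*First, $w$ is a nonzero constant from a finite list, and $\langle e,y\rangle=\beta\varrho$.* Since $y'''+y'=0$, analytic continuation and (5.1) force $\beta=0$. Then $y\equiv iw$. Both components of $w$ are prescribed in the integrated form (2.2), so $y$ starts at a value of the actual $z$ or $p$. These values are $O(\omega)$, a contradiction for small $\omega$.

*Second, $y=\varrho y_0$, and $\langle e,w\rangle$ is a nonzero constant.* Then a linear combination of $\varrho'$ and $\varrho$ is a nonzero constant. This implies $\varrho'''(0)=\varrho''(0)^2$, contrary to (5.1).

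The extremal is therefore nondegenerate. □

**Remark 5.2.** For $N=4$ we have $\phi(\ell)=|\ell|/\sqrt2$. The function $\varrho$ disappears from the integrands, and we obtain the problem (1.4) with constant data.

**Remark 5.3.** The angles in Theorem 5.1(i) with transcendental tangent have full measure, while those in (ii) are dense. We do not decide the remaining angles with algebraic tangent, and we do not claim that every system violating (H2) admits chattering. We also leave open whether Corollary 4.3 has an existence version for degenerate data, as it does for separated programs [9].
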